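\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\wt}{\widetilde}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{\bf A Characterization of Causal Anomaly Score Preserving\\ Data Poisoning Attacks with Hidden Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

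\begin{document}
\maketitle

\begin{abstract}
This paper characterizes the sensor attacks on data-driven controller design that preserve a residual-based anomaly score on all finite data. Tsuboi, Sasahara, Takaki, and Ishii solved this problem for memoryless affine attacks, under three conditions on the designer's prior knowledge. We admit every causal attack, with arbitrary memory and no regularity, and we let the attacker read part of the input. Our only assumption on the set of candidate models is a spanning condition on the hidden inputs. It holds, for example, if one input channel is hidden and the set has an interior point. We prove that an attack preserves the score if and only if it agrees, along each trajectory, with a linear filter from an explicit family whose induced map on models leaves the score unchanged. The filter is a static weighted orthogonal transformation unless the prior knowledge determines some nonzero free response. Under the same assumption, an attack that changes the score $S$ by $o(\sqrt S)$, uniformly over the data, does not change it at all, and this rate is sharp. We also determine exactly which models cannot be added to or removed from a closed candidate set without changing the score.
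\end{abstract}

\section{Introduction}
A controller designed from data~\cite{depersis,vanwaarde} is only as reliable as the measurements behind it. An attacker who alters these measurements can make the designer deploy a destabilizing controller~\cite{russo21,digge}, or can hide a property that the data would otherwise certify~\cite{takaki}. A natural defense is to test whether some plausible model explains the data with small residuals~\cite{russo23}. To assess this defense, one needs to know which attacks it cannot see.

Tsuboi, Sasahara, Takaki, and Ishii~\cite{tsuboi} made this question precise. Their anomaly score $S$ is the least weighted residual energy over a product set $\mathcal A\times\mathcal B$ of candidate models. They call an attack $S$-invariant stealthy if it preserves the score of all finite data. Their main theorem treats attacks $\wt x_t=T_{x,t}x_t+b_{x,t}$ under three conditions:
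\begin{enumerate}
\item[(P1)] There is no nonzero vector on which all matrices in $\mathcal A$ agree.
\item[(P2)] The matrices that form a reachable pair with some $n\times(m+1)$ matrix are dense in $\mathcal A$.
\item[(P3)] The input matrix is completely unknown, i.e., $\mathcal B=\R^{n\times m}$.
\end{enumerate}
Here $n$ and $m$ are the state and input dimensions. The theorem says that such an attack is stealthy exactly when it is a constant weighted orthogonal transformation under which $\mathcal A$ is invariant. More restrictive prior knowledge is left there as future work. Moreover, a compromised sensor can store past samples and compute nonlinear functions of them. The attack of Digge et al.~\cite{digge}, for instance, is recursive and uses the recorded inputs. A theorem on memoryless affine maps does not bound the threat from such attackers.

Related structures appear when the defender knows the model. Linear transformations of the innovation can preserve its distribution~\cite{guo}, and symmetries of the dynamics yield undetectable or transferable attacks~\cite{ueda,alisic}. In watermarking, a private input constrains what an arbitrary malicious sensor can report~\cite{mo,satch}. We also exploit a private input, but our detector refits the model to the reported data, so the attacker may try to imitate a different system.

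The objective of this paper is to characterize stealthiness among all causal attacks. As in~\cite{tsuboi}, stealthiness is required for data of every length and value. We assume that the inputs hidden from the attacker satisfy a spanning condition (Assumption~\ref{ass}). For a product set and a fully hidden input, it says that the ranges of the matrices in $\mathcal B$ together span $\R^n$. This is much weaker than (P3).

There are three contributions. First, under this assumption alone, Theorem~\ref{thm:main} shows that the stealthy causal attacks are exactly those that agree along each trajectory with an admissible linear filter. Conditions (P1) and (P2) are not needed, and the candidate set need not be a product. Second, the same theorem shows that tolerating a score change of $o(\sqrt S)$ gives the attacker nothing more. Proposition~\ref{prop:sharp} shows that this rate is sharp and that the assumption cannot be dropped. Third, Theorem~\ref{thm:ident} identifies the models that the score determines. It shows that (P2) matters only for eigenvalues outside the closed unit disk. The theorem of~\cite{tsuboi} follows as a special case.

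Section~\ref{sec:setup} describes the designer and the attacker. Section~\ref{sec:stealth} proves the characterization. Section~\ref{sec:design} makes it explicit and applies it to attack design. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|M\|_{\Sigma^{-1},\mathrm F}^2:=\tr(M^\top\Sigma^{-1}M)$. The range and spectral radius of $M$ are $\im M$ and $\rho(M)$. The $i$th standard basis vector is $e_i$, and $c^*$ is the conjugate transpose of $c$.

\section{Controller Design and Anomaly Detection}\label{sec:setup}
\subsection{Controller Design}
The plant is
\[
 x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\R^n,\quad u_t\in\R^m,
\]
where $n,m\ge1$ and the noise has a known covariance $\Sigma\succ0$. By \emph{data} of length $T\ge1$ we mean an arbitrary pair of sequences $D=(x_0,\dots,x_T;\,u_0,\dots,u_{T-1})$. We put
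\[
 X:=[x_0\ \cdots\ x_{T-1}],\qquad Z:=[x_1\ \cdots\ x_T],\qquad U:=[u_0\ \cdots\ u_{T-1}].
\]
An \emph{extension} of $D$ is obtained by appending finitely many pairs $(u_t,x_{t+1})$, possibly none. The designer computes a feedback gain $K=\mathcal K(D)$ by some fixed rule $\mathcal K$.

\subsection{Anomaly Detection}
A \emph{model} is a pair $\theta=(A_c,B_c)$, which we identify with the matrix $[A_c\ B_c]\in\R^{n\times(n+m)}$. The prior knowledge is a closed set $\M$ of models that contains $(A,B)$. Its elements are called \emph{candidates}.

\begin{defn}[Anomaly Score~\cite{tsuboi}]
For a model $\theta=(A_c,B_c)$ and a nonempty set $\M'$ of models, let
\[
 J_\theta(D):=\|Z-A_cX-B_cU\|_{\Sigma^{-1},\mathrm F}^2,\qquad S_{\M'}(D):=\inf_{\theta\in\M'}J_\theta(D).
\]
The anomaly score is $S:=S_\M$.
\end{defn}

An identity such as $S_{\M'}=S_\M$ always means equality on all data.

\subsection{Formulation of Data Poisoning Attacks}
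The attacker replaces the states and leaves the inputs intact. An orthogonal projection $C\in\R^{m\times m}$ describes the part of the input that it can read, so $\ker C$ is the space of \emph{hidden inputs}. A \emph{causal attack} is any family of maps
\begin{equation}\label{eq:attack}
 \wt x_t=f_t(x_0,\dots,x_t,\,Cu_0,\dots,Cu_{t-1}),\qquad t=0,1,\dots.
\end{equation}
The maps need not be continuous or measurable, and they may be chosen with knowledge of $(A,B)$, $\M$, $\Sigma$, and $\mathcal K$. The attacks of~\cite{tsuboi} are of this form with $C=0$. We write $\wt D$ for the manipulated data and $\wt X,\wt Z$ for their state matrices.

\begin{defn}[Exact and Near Invariance]
A causal attack is \emph{$S$-invariant stealthy} if $S(\wt D)=S(D)$ for all data $D$. It is \emph{nearly $S$-invariant} if there is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, with $\omega(s)/\sqrt s\to0$ as $s\to\infty$, such that
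\begin{equation}\label{eq:near}
 |S(\wt D)-S(D)|\le\omega(S(D))\qquad\text{for all data }D.
\end{equation}
\end{defn}

The first notion is that of~\cite{tsuboi}. The second includes every attack whose effect on the score is bounded by a constant, however large.

In all proofs we take $\Sigma=I$. This loses no generality: if $\Psi^\top\Psi=\Sigma^{-1}$, replace each state $x$ by $\Psi x$ and each model by $(\Psi A_c\Psi^{-1},\Psi B_c)$.

\section{\textit{S}-Invariant Stealthy Causal Attacks}\label{sec:stealth}
The characterization requires one assumption.

\begin{assumption}[Spanning Condition]\label{ass}
Whenever $p,q\in\R^n$ satisfy
\[
 (B_cv)^\top\Sigma^{-1}(p-A_cq)=0\qquad\text{for all }(A_c,B_c)\in\M\text{ and }v\in\ker C,
\]
we have $p=A_cq$ for all $(A_c,B_c)\in\M$.
\end{assumption}

For $\M=\mathcal A\times\mathcal B$, the assumption holds if and only if the vectors $B_cv$, with $B_c\in\mathcal B$ and $v\in\ker C$, span $\R^n$. (For necessity, take $q=0$.) It also holds if $C\ne I$ and $\M$ has an interior point. Indeed, varying $B_c$ near that point gives $p=A_cq$ for an open set of matrices $A_c$, so $p=q=0$.

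Define
\[
 \V:=\{d\in\R^n: A_c^kd=A^kd\ \text{ for all }k\ge1\text{ and all }(A_c,B_c)\in\M\}.
\]
This is the set of initial states whose free response is known in advance. Equivalently, it is the largest $A$-invariant subspace on which every candidate $A_c$ agrees with $A$. We have $\V=\{0\}$ under (P1), and also whenever $\M$ has an interior point.

\begin{defn}[Admissible Triple]\label{def:adm}
A triple $(T_x,F,G)\in\R^{n\times n}\times\R^{n\times n}\times\R^{n\times m}$ is \emph{admissible} if it has the following properties.
\begin{enumerate}
\item[(A1)] Covariance invariance: $T_x^\top\Sigma^{-1}T_x=\Sigma^{-1}$.
\item[(A2)] Confinement of the memory: $\im F\subseteq\V$, $\im G\subseteq\V$, and $G=GC$.
\item[(A3)] Invariance of the prior knowledge: $S_{\varphi(\M)}=S_\M$, where
\begin{equation}\label{eq:phi}
 \varphi(A_c,B_c):=\bigl((T_xA_c+F)T_x^{-1},\ T_xB_c+G\bigr).
\end{equation}
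\end{enumerate}
\end{defn}

Condition (A3) holds if $\varphi(\M)=\M$. Section~\ref{sec:design} shows that the two are equivalent under a mild density condition. We can now state the main result.

\begin{theorem}[$S$-Invariant Stealthy Causal Attacks]\label{thm:main}
Under Assumption~\ref{ass}, the following statements about a causal attack \eqref{eq:attack} are equivalent.
\begin{enumerate}
\item[(a)] The attack is nearly $S$-invariant.
\item[(b)] The attack is $S$-invariant stealthy.
\item[(c)] For every infinite sequence $(x_t,u_t)_{t\ge0}$, there are an admissible triple $(T_x,F,G)$ and $d_0\in\V$ such that
\begin{equation}\label{eq:filter}
 \wt x_t=T_xx_t+d_t,\qquad d_{t+1}=Ad_t+Fx_t+Gu_t,\qquad t=0,1,\dots.
\end{equation}
\end{enumerate}
In particular, if $\V=\{0\}$, then \eqref{eq:filter} reads $\wt x_t=T_xx_t$ with $T_x$ independent of $t$.
\end{theorem}

The triple in (c) must be allowed to depend on the sequence, since an attacker can choose it after seeing $x_0$.

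We prepare four lemmas. The first two are elementary and do not use Assumption~\ref{ass}.

\begin{lemma}[Residuals of a Filter]\label{lem:res}
Let $(T_x,F,G)$ satisfy (A1) and (A2), and let $\wt D$ be given by \eqref{eq:filter} with $d_0\in\V$. If $\theta$ is a model such that the state matrix of $\varphi(\theta)$ agrees with $A$ on $\V$, then $J_{\varphi(\theta)}(\wt D)=J_\theta(D)$.
\end{lemma}

\begin{proof}
Write $\theta=(A_c,B_c)$ and $\varphi(\theta)=(A',B')$. By (A2), $d_t\in\V$ for all $t$, so $A'd_t=Ad_t$. Substitution gives
\begin{equation}\label{eq:resid}
 \wt x_{t+1}-A'\wt x_t-B'u_t=T_x(x_{t+1}-A_cx_t-B_cu_t),
\end{equation}
and $T_x$ is orthogonal.
\end{proof}

\begin{lemma}[Known Directions]\label{lem:known}
Suppose that $S_{\M_1}=S_{\M_2}$. If $A_cq=p$ for all $(A_c,B_c)\in\M_1$, then the same holds for all $(A_c,B_c)\in\M_2$.
\end{lemma}

\begin{proof}
For $(A',B')\in\M_2$, take $x_0=q$, $x_1=A'q$, and $u_0=0$. The two scores of these data are $|A'q-p|^2$ and $0$.
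\end{proof}

The next lemma is the main step. It shows that a linear relation among the reported samples forces a relation among the true ones. As in~\cite{tsuboi}, we repeatedly use the fact that a transition from the zero state under zero input has the same residual for every model.

\begin{lemma}[Transfer of Linear Relations]\label{lem:transfer}
Let Assumption~\ref{ass} hold and let the attack be nearly $S$-invariant. If data $D$ and a vector $a\in\R^T$ satisfy $\wt Xa=\wt Za=0$ and $CUa=0$, then $Za=A_cXa$ for every candidate $(A_c,B_c)$.
\end{lemma}

\begin{proof}
We may assume $|a|=1$. Put $p:=Za$ and $q:=Xa$, and fix $\theta=(A_c,B_c)\in\M$ and $v\in\ker C$. For $\tau\ge1$, define two data sets $D^+$ and $D^-$ with the common state sequence
\[
 x_0,\ \dots,\ x_T,\ 0,\ \tau q,\ \tau A_cq,\ \dots,\ \tau A_c^nq,\ \tau A_c^{n+1}q+\tau^2B_cv.
\]
The first $T$ inputs of $D^\pm$ are the columns of $CU\pm\tau va^\top$. The last input is $\tau^2v$, and the others are zero. For any model $\theta'=(A',B')$, with $\Delta:=A'-A_c$, we have
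\begin{align}
 J_{\theta'}(D^\pm)={}&\|Z-A'X-B'CU\mp\tau B'va^\top\|_{\mathrm F}^2+|A'x_T|^2+\tau^2|q|^2\nonumber\\
 &+\tau^2\sum_{k=0}^{n-1}|\Delta A_c^kq|^2+|\tau\Delta A_c^nq+\tau^2(B'-B_c)v|^2.\label{eq:Jpm}
\end{align}
Since $CUa=0$, it follows that
\begin{equation}\label{eq:diff}
 J_{\theta'}(D^-)-J_{\theta'}(D^+)=4\tau(B'v)^\top(p-A'q).
\end{equation}
Taking $\theta'=\theta$ in \eqref{eq:Jpm} gives, as $\tau\to\infty$,
\begin{equation}\label{eq:upper}
 S(D^\pm)\le\tau^2\bigl(|B_cv|^2+|q|^2\bigr)+O(\tau).
\end{equation}

The data $D^+$ and $D^-$ differ only in hidden inputs, so the attack reports the same states for both. By causality, the first $T+1$ of these are the states of $\wt D$. The computation that gave \eqref{eq:diff} now gives
\[
 J_{\theta'}(\wt D^-)-J_{\theta'}(\wt D^+)=4\tau(B'v)^\top(\wt Za-A'\wt Xa)=0
\]
for every $\theta'$. Hence $S(\wt D^-)=S(\wt D^+)$, and \eqref{eq:near} and \eqref{eq:upper} yield
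\begin{equation}\label{eq:close}
 S(D^-)-S(D^+)=o(\tau).
\end{equation}

Choose $\theta_\tau=(A_\tau,B_\tau)\in\M$ with $J_{\theta_\tau}(D^-)\le S(D^-)+1$, and put $\Delta_\tau:=A_\tau-A_c$. By \eqref{eq:upper}, each term of \eqref{eq:Jpm} for $J_{\theta_\tau}(D^-)$ is $O(\tau^2)$. Thus $\Delta_\tau A_c^kq=O(1)$ for $0\le k<n$, and also for $k=n$ by the Cayley--Hamilton theorem. The last term then gives $(B_\tau-B_c)v=O(1/\tau)$. Applying the matrix in the first term to the unit vector $a$ shows that this term is at least
\[
 |p-A_\tau q+\tau B_\tau v|^2=\tau^2|B_cv|^2+O(\tau).
\]
Comparing with \eqref{eq:upper} again, we obtain $\tau^2|\Delta_\tau q|^2=O(\tau)$. Therefore $A_\tau q\to A_cq$ and $B_\tau v\to B_cv$.

Finally, \eqref{eq:diff} and \eqref{eq:close} give
\[
 4\tau(B_\tau v)^\top(p-A_\tau q)\le S(D^-)+1-S(D^+)=o(\tau).
\]
Hence $(B_cv)^\top(p-A_cq)\le0$, and replacing $v$ by $-v$ gives equality. Since $\theta$ and $v$ were arbitrary, Assumption~\ref{ass} completes the proof.
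\end{proof}

We next find an extension after which the attacker has no choices left. The idea is analogous to the locking sequences of Blum and Blum in inductive inference~\cite{blum}.

\begin{lemma}[Locking Extension]\label{lem:lock}
Let Assumption~\ref{ass} hold and let the attack be nearly $S$-invariant. For any data $D$, there are an extension $D^\circ$, an invertible matrix $T_x$, and matrices $F$ and $G=GC$ with the following property. On every extension of $D^\circ$, of length $T$ say, the vectors $d_t:=\wt x_t-T_xx_t$ satisfy
\begin{equation}\label{eq:lock}
 d_{t+1}=\widehat A_cd_t+Fx_t+Gu_t,\qquad \widehat A_c:=(T_xA_c+F)T_x^{-1},
\end{equation}
for all $0\le t<T$ and all candidates $(A_c,B_c)$.
\end{lemma}

\begin{proof}
To each extension of $D$, associate the subspace of $\R^{4n+m}$ spanned by its vectors $(x_t,x_{t+1},\wt x_t,\wt x_{t+1},u_t)$. Let $D^\circ$, of length $N$, maximize the dimension of this subspace. By causality, extending the data can only enlarge the subspace. Hence it is the same for all extensions of $D^\circ$.

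Fix a candidate. Lemma~\ref{lem:transfer}, applied to $D^\circ$, shows that the rows of $Z-A_cX$ are linear combinations of those of $\wt Z$, $\wt X$, and $CU$. Thus there are matrices $P_c,Q_c,R_c$ with
\begin{equation}\label{eq:rel}
 x_{t+1}-A_cx_t=P_c\wt x_{t+1}-Q_c\wt x_t-R_cCu_t
\end{equation}
for $t<N$. This linear relation holds on the whole subspace, and therefore at every time in every extension of $D^\circ$.

Append $(u_N,x_{N+1})=(0,z)$, and let $y(z)$ be the reported state $\wt x_{N+1}$. By \eqref{eq:rel}, $P_c(y(z)-y(0))=z$ for all $z\in\R^n$. Hence $P_c$ is invertible, and $T_x:=P_c^{-1}$ does not depend on the candidate. Multiplying \eqref{eq:rel} by $T_x$ gives
\[
 d_{t+1}=T_xQ_cd_t+F_cx_t+G_cu_t,\qquad F_c:=T_xQ_cT_x-T_xA_c,\quad G_c:=T_xR_cC.
\]
Changing $u_N$ by $u$ changes $d_{N+1}$ by $G_cu$. Changing $x_{N+1}$ by $z$ leaves $d_{N+1}$ fixed and changes $d_{N+2}$ by $F_cz$. The vectors $d_t$ are defined without reference to a candidate, so $F:=F_c$ and $G:=G_c$ do not depend on it either. Then $T_xQ_c=\widehat A_c$ and $G=GC$.
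\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (b) implies (a).

(Sufficiency) Assume (c). Given data $D$, continue them to an infinite sequence and take the corresponding filter. All candidates agree with $A$ on $\V$. By (A3) and Lemma~\ref{lem:known}, so do all models in $\varphi(\M)$. Lemma~\ref{lem:res} then gives
\[
 S_\M(\wt D)=S_{\varphi(\M)}(\wt D)=S_\M(D),
\]
which is (b).

(Necessity) Assume (a). Fix finite data, and take $D^\circ$, $T_x$, $F$, and $G$ from Lemma~\ref{lem:lock}. By \eqref{eq:lock}, $d_{t+1}$ does not depend on $x_{t+1}$ when we extend $D^\circ$. Since $T_x$ is invertible, we may prescribe either the appended true states or the appended reported states arbitrarily, for any choice of inputs.

\textit{(i) Covariance invariance:} Fix $z\in\R^n$, and extend $D^\circ$ by the true states $0,\tau z$ with zero inputs. Call the result $D_\tau$. The last residual is $\tau z$ for every model, so $\tau^2|z|^2\le S(D_\tau)=O(\tau^2)$. The last reported state is $\tau T_xz$ plus a fixed vector, and the earlier ones do not depend on $\tau$. Hence
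\[
 S(\wt D_\tau)\le J_{(A,B)}(\wt D_\tau)=\tau^2|T_xz|^2+O(\tau),
\]
and \eqref{eq:near} gives $|z|\le|T_xz|$.

Next, choose the extension so that the two appended reported states are $0,\tau T_xz$. The last true state is then $\tau z$ plus a fixed vector. Thus $S(\wt D_\tau)\ge\tau^2|T_xz|^2$ and $S(D_\tau)\le\tau^2|z|^2+O(\tau)$. Now \eqref{eq:near} gives $|T_xz|\le|z|$. This proves (A1).

\textit{(ii) Invariance of the prior knowledge:} Equation \eqref{eq:lock} is equivalent to \eqref{eq:resid} with $(A',B')=\varphi(A_c,B_c)$. By (i), every extension $D$ of $D^\circ$ therefore satisfies $S_{\varphi(\M)}(\wt D)=S_\M(D)$. Hence
\begin{equation}\label{eq:twoscores}
 |S_\M(\wt D)-S_{\varphi(\M)}(\wt D)|\le\omega\bigl(S_{\varphi(\M)}(\wt D)\bigr).
\end{equation}
Let $E=(\xi_0,\dots,\xi_L;\,\nu_0,\dots,\nu_{L-1})$ be arbitrary data. Choose an extension $D_\tau$ of $D^\circ$ whose appended inputs are $0,0,\tau\nu_0,\dots,\tau\nu_{L-1}$ and whose appended reported states are $0,\tau\xi_0,\dots,\tau\xi_L$. For every model $\theta'$,
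\[
 J_{\theta'}(\wt D_\tau)=\kappa(\theta')+\tau^2\bigl(|\xi_0|^2+J_{\theta'}(E)\bigr),
\]
where $\kappa(\theta')\in[0,\infty)$ does not depend on $\tau$. Consequently, for every nonempty set $\M'$ of models,
\[
 \lim_{\tau\to\infty}\tau^{-2}S_{\M'}(\wt D_\tau)=|\xi_0|^2+S_{\M'}(E).
\]
Dividing \eqref{eq:twoscores} for $\wt D_\tau$ by $\tau^2$ and passing to the limit gives $S_\M(E)=S_{\varphi(\M)}(E)$. This proves (A3).

\textit{(iii) Confinement of the memory:} By \eqref{eq:lock}, every state matrix in $\varphi(\M)$ maps $d_t$ to $d_{t+1}-Fx_t-Gu_t$. By (ii) and Lemma~\ref{lem:known},
\begin{equation}\label{eq:agree}
 A_cd_t=d_{t+1}-Fx_t-Gu_t\qquad\text{for all }(A_c,B_c)\in\M.
\end{equation}
Let $\mathcal E$ be the span of all vectors $d_t$, over all times and all extensions of $D^\circ$. Varying an appended state or input, as in the proof of Lemma~\ref{lem:lock}, shows that $\mathcal E$ contains $\im F$ and $\im G$. Each $d_t$ has a successor in a longer extension. Hence \eqref{eq:agree} shows that $\mathcal E$ is $A$-invariant and that all candidates agree with $A$ on it. Therefore $\mathcal E\subseteq\V$. This proves (A2) and $d_0\in\V$. Taking $A_c=A$ in \eqref{eq:agree} gives \eqref{eq:filter} on the data that we fixed.

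\textit{(iv) A single filter for all times:} Fix an infinite sequence $(x_t,u_t)_{t\ge0}$. Let $\mathcal L_T$ be the set of all tuples $(T_x,F,G,d_0)$, admissible or not, for which
\[
 \wt x_t=T_xx_t+A^td_0+\sum_{s=0}^{t-1}A^{t-1-s}(Fx_s+Gu_s),\qquad t=0,\dots,T.
\]
These equations are linear in the tuple. By (i)--(iii), each $\mathcal L_T$ contains an admissible triple together with some $d_0\in\V$. The sets $\mathcal L_T$ thus form a decreasing sequence of nonempty affine subspaces of a finite-dimensional space, and so they are constant from some $T_\star$ on. An admissible element of $\mathcal L_{T_\star}$ with $d_0\in\V$ satisfies \eqref{eq:filter} for all $t$.
\end{proof}

Theorem~\ref{thm:main} says that nonlinearity gives a stealthy attacker no new manipulated data. Memory is useful only inside $\V$, where the designer's knowledge of the dynamics makes the effect of the filter state cancel in every residual. The next result examines the hypotheses.

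\begin{prop}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item Suppose that the candidate state matrices are bounded and not all zero. For every $\varepsilon>0$, there is a memoryless affine attack that is not $S$-invariant stealthy but satisfies $|S(\wt D)-S(D)|\le\varepsilon(1+\sqrt{S(D)})$ for all $D$.
\item Let $C=0$, and let $\mathcal B$ be any nonempty closed set of input matrices whose ranges do not together span $\R^n$. There is a set $\mathcal A$ satisfying (P1) such that (b) does not imply (c) for $\M=\mathcal A\times\mathcal B$.
\item If $C=I$ and $\M=\R^{n\times(n+m)}$, then (b) does not imply (c).
\end{enumerate}
\end{prop}

\begin{proof}
1) Choose a candidate $A_1$ and a vector $b$ with $A_1b\ne0$. Add $b$ to $x_0$ and leave the other states unchanged. With $\delta:=\sup_\M|A_cb|$, the triangle inequality gives $|S(\wt D)^{1/2}-S(D)^{1/2}|\le\delta$. Thus the score changes by at most $2\delta\sqrt{S(D)}+\delta^2$, and $\delta$ is small when $b$ is. For $x_0=0$, $u_0=0$, and $x_1=A_1b$, we have $S(D)>0=S(\wt D)$.

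2) Take a unit vector $c$ orthogonal to all these ranges. Put $R:=I-2cc^\top$ and $\mathcal A:=\{A_c:A_cR=RA_c\}$. This set contains $0$ and $I$, so (P1) holds and $\V=\{0\}$. For the attack $\wt x_t=R^tx_t$,
\[
 \wt x_{t+1}-RA_c\wt x_t-B_cu_t=R^{t+1}(x_{t+1}-A_cx_t-B_cu_t).
\]
Since $R\mathcal A=\mathcal A$, the score is preserved. The constant sequence $x_t=c$ is mapped to $(-1)^tc$, so (c) fails.

3) The attacker reports the true states up to the first time $N$ at which the vectors $(x_t,u_t)$, $t<N$, span $\R^{n+m}$. From then on, the recursive least-squares formula applies. Appending $\wt x_{t+1}$ raises the score of the reported data by a positive multiple of the squared distance from $\wt x_{t+1}$ to its least-squares prediction. The attacker knows this multiple, the prediction, and the nonnegative increase of the true score. It can therefore match that increase at every step. At time $N+1$, it may do so by reflecting $x_{N+1}$ through the prediction. If $x_{N+1}$ differs from the prediction, then $\wt x_{N+1}\ne x_{N+1}$. But $\V=\{0\}$ and $x_0,\dots,x_N$ span $\R^n$, so (c) would force $\wt x_t=x_t$ for all $t$.
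\end{proof}

\section{Attack Design over Admissible Filters}\label{sec:design}
\subsection{Models Determined by the Score}
To make (A3) explicit, we need to know when two candidate sets have the same score. Let
\[
 \I:=\bigl\{(A_c,B_c):\rank[\lambda I-A_c\ \ B_c]\ge n-1\ \text{ for all }\lambda\in\mathbb C\text{ with }|\lambda|>1\bigr\}.
\]
This set contains all stabilizable models and all models with $\rho(A_c)\le1$.

\begin{theorem}[Models Determined by the Score]\label{thm:ident}
\leavevmode
\begin{enumerate}
\item If $\M_1$ and $\M_2$ are nonempty closed sets with $S_{\M_1}=S_{\M_2}$, then $\M_1\cap\I=\M_2\cap\I$.
\item If $\theta\notin\I$, there is a nonempty compact set $\M_\theta$ with $\theta\notin\M_\theta$ and $S_{\M_\theta\cup\{\theta\}}=S_{\M_\theta}$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. The second part is a deterministic relative of the known inconsistency of least squares for explosive eigenvalues with several eigenvectors~\cite{phillips,sarkar}.

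\begin{cor}[Explicit Form of (A3)]\label{cor:explicit}
Suppose that $\M\cap\I$ is dense in $\M$. A triple satisfying (A1) and (A2) is admissible if and only if $\varphi(\M)=\M$.
\end{cor}

\begin{proof}
Only necessity needs proof. The map $\varphi$ is an affine bijection, so $\varphi(\M)$ and $\varphi^{-1}(\M)$ are closed. By (A3), Theorem~\ref{thm:ident}, and density, $\M\subseteq\varphi(\M)$. Now apply the filter \eqref{eq:filter} with $d_0=0$ to arbitrary data $D$. Lemma~\ref{lem:res} gives $S_{\varphi^{-1}(\M)}(D)=S_\M(\wt D)$. By the sufficiency part of Theorem~\ref{thm:main}, which does not use Assumption~\ref{ass}, this equals $S_\M(D)$. Theorem~\ref{thm:ident} therefore also gives $\M\subseteq\varphi^{-1}(\M)$.
\end{proof}

\begin{remark}[On the Density Condition]\label{rem:density}
The condition holds if $\M$ is the closure of its interior, because reachable pairs are dense. For $\M=\mathcal A\times\R^{n\times m}$, it holds if $\mathcal A$ has a dense subset of matrices whose eigenvalues with $|\lambda|>1$ have geometric multiplicity at most $m+1$. To see this, let the $k$ rows of $L$ form a basis of the left eigenspace of $A_c$ for $\lambda$. Then
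\[
 \rank[\lambda I-A_c\ \ B_c]=n-k+\rank(LB_c),
\]
and $\rank(LB_c)=\min\{k,m\}$ for generic real $B_c$. By the Hautus test, (P2) imposes the same bound on \emph{all} eigenvalues, so it is stronger.
\end{remark}

\subsection{Memoryless Attacks}
For attacks without memory, the dependence on the trajectory disappears, except possibly at time zero.

\begin{cor}[Memoryless Attacks]\label{cor:memoryless}
Let $C=0$ and let Assumption~\ref{ass} hold. An attack $\wt x_t=f_t(x_t)$, with arbitrary maps $f_t$, is nearly $S$-invariant if and only if there are an admissible triple $(T_x,0,0)$ and $b\in\V$ such that, for all $x\in\R^n$,
\[
 f_0(x)-T_xx-b\in\V\cap\ker A,\qquad f_t(x)=T_xx+A^tb\quad(t\ge1).
\]
\end{cor}

\begin{proof}
Such an attack is of the form \eqref{eq:filter} with $d_0=f_0(x_0)-T_xx_0$, which proves sufficiency. For necessity, note that $G=GC=0$. Let $x^\star$ be the periodic repetition of $0,e_1,0,e_2,\dots,0,e_n$. Apply Theorem~\ref{thm:main} to each state sequence that differs from $x^\star$ at finitely many times. It gives
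\[
 f_{t+1}(x_{t+1})-Af_t(x_t)=T_xx_{t+1}+(F-AT_x)x_t.
\]
The pairs $(x^\star_t,x^\star_{t+1})$ span $\R^{2n}$ on every tail, so $(T_x,F)$ is the same for all these sequences. With $g_t(x):=f_t(x)-T_xx$, we conclude that $g_t(x)\in\V$ and
\[
 g_{t+1}(x')=Ag_t(x)+Fx\qquad\text{for all }t\ge0\text{ and }x,x'\in\R^n.
\]
Hence $g_t$ is constant for $t\ge1$. The case $t=1$ gives $F=0$, and the case $t=0$ shows that $Ag_0$ is constant. Take $b:=g_0(0)$.
\end{proof}

\begin{remark}[The Affine Theorem]
Let $C=0$ and $\M=\mathcal A\times\mathcal B$. Condition (P3) implies Assumption~\ref{ass}, and (P1) implies $\V=\{0\}$. With (P2), Remark~\ref{rem:density} shows that Corollary~\ref{cor:explicit} applies. Corollary~\ref{cor:memoryless} then says that $f_t(x)=T_xx$, where $T_x$ satisfies (A1) and $T_x\mathcal AT_x^{-1}=\mathcal A$. For affine $f_t$, this is~\cite[Theorem~1]{tsuboi}.
\end{remark}

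\subsection{Reduction to a Finite-Dimensional Problem}
Let $J_{\mathrm{atk}}(K)$ be any real-valued measure of the damage that a gain $K$ causes on the true plant.

\begin{prop}[Optimality of Linear Filters]\label{prop:design}
Let Assumption~\ref{ass} hold, and fix data $D$. The supremum of $J_{\mathrm{atk}}(\mathcal K(\wt D))$ over all nearly $S$-invariant causal attacks equals its supremum over the filters \eqref{eq:filter} with an admissible triple and $d_0\in\V$.
\end{prop}

\begin{proof}
Each such filter is a causal attack, because $G=GC$, and it is stealthy by Theorem~\ref{thm:main}. By the same theorem, every nearly $S$-invariant attack produces the same $\wt D$ as one of these filters.
\end{proof}

If $\V=\{0\}$ and $\M$ is invariant under every $T_x$ satisfying (A1), the reduced problem is the optimization over the orthogonal group proposed in~\cite{tsuboi}. This includes $\M=\R^{n\times(n+m)}$, the set used in the experiments there. For that set, one hidden input channel is enough to make the optimal value of their problem an upper bound for all nearly $S$-invariant causal attacks.

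\section{Examples}\label{sec:examples}
Both examples have $\Sigma=I$ and $C=0$.

\subsection{Memory Can Be Necessary for Destabilization}
Let $n=2$, $m=1$, and $\alpha>2$, and take
\[
 A=\begin{bmatrix}0&\alpha\\0&0\end{bmatrix},\qquad B=e_2,\qquad \M=\{A\}\times\R^{2\times1}.
\]
Assumption~\ref{ass} holds, $\V=\R^2$, and $\M\subseteq\I$. By Corollary~\ref{cor:explicit}, the admissible triples are $(T_x,\,AT_x-T_xA,\,0)$ with $T_x$ orthogonal.

Suppose that the data are noise-free and $U\ne0$. The designer estimates $B$ by least squares and applies the LQR gain with unit weights. By \eqref{eq:resid}, the estimate is $\wt B=T_xB=(\beta_1,\beta_2)^\top$. The Riccati solution has the form $\operatorname{diag}(1,r)$ with $r\ge1$, so
\[
 K=-\frac{\alpha\beta_1}{1+\beta_1^2+r\beta_2^2}\,e_2^\top,\qquad
 \rho(A+BK)=\frac{\alpha|\beta_1|}{1+\beta_1^2+r\beta_2^2}\le\frac\alpha2.
\]
By Corollary~\ref{cor:memoryless}, a stealthy memoryless attack has $F=0$. Then $T_x$ commutes with $A$, so $T_x=\pm I$ and $\rho(A+BK)=0$. In contrast, the filter in which $T_x$ exchanges the two coordinates gives $\wt B=e_1$ and $\rho(A+BK)=\alpha/2>1$. By Proposition~\ref{prop:design}, no nearly $S$-invariant causal attack does better.

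\subsection{The Density Condition Cannot Be Omitted}
Let $n=m+3$ and $A_0=\operatorname{diag}(2,\dots,2,0)$, and put
\[
 \mathcal H:=\{A_c:\tr A_c\le\tr A_0-1\},\qquad \mathcal A:=\mathcal H\cup\{A_0\},\qquad \M:=\mathcal A\times\R^{n\times m}.
\]
Conditions (P1) and (P3) hold. For every $B_c$, we have $\rank[2I-A_0\ \ B_c]\le n-2$. The set $\M_\theta$ constructed in the Appendix for $\theta=(A_0,B_c)$ and $\lambda=2$ consists of models $(A_0-\re(cc^*),B_c)$ with $|c|=1$. Their state matrices lie in $\mathcal H$, so $S_\M=S_{\mathcal H\times\R^{n\times m}}$. Hence every orthogonal $T_x$ is $S$-invariant stealthy. However, exchanging the first and last coordinates takes $A_0$ outside $\mathcal A$. Thus the conclusion of~\cite[Theorem~1]{tsuboi} can fail without (P2), and in general (A3) cannot be replaced by $\varphi(\M)=\M$.

\section{Conclusion}\label{sec:conclusion}
Under a spanning condition on the hidden inputs, we have shown that a causal sensor attack preserves the anomaly score if and only if it is an admissible linear filter along each trajectory. Preservation up to $o(\sqrt S)$ leads to the same class, and the design of such attacks is a finite-dimensional problem. The proofs use the guarantee for data of every length and magnitude. They do not classify attacks that are stealthy only on a fixed horizon, only with high probability, or only in the sense of never increasing the score. These cases are natural subjects for further study.

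\section*{Appendix: Proof of Theorem~\ref{thm:ident}}
We need the fact that a system with spectral radius at most one can be brought to rest with arbitrarily little energy. This is a case of null controllability with vanishing energy~\cite{priola,ichikawa}. We include a short proof.

\begin{lemma}[Return to the Origin]\label{lem:return}
Let $H\in\R^{r\times r}$ satisfy $\rho(H)\le1$. For any $z\in\R^r$ and $\varepsilon>0$, there is a finite sequence $z_0=z,z_1,\dots,z_L=0$ with $\sum_{t<L}|z_{t+1}-Hz_t|^2\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $H$, and define
\[
 \pi(\zeta):=\prod_{i=1}^r\Bigl(1-\frac1N\sum_{k=1}^N(\lambda_i\zeta)^k\Bigr)=1+\sum_{t\ge1}\pi_t\zeta^t.
\]
This polynomial is real and divisible by $\det(I-\zeta H)=\prod_i(1-\lambda_i\zeta)$. Hence $\sum_tz_t\zeta^t:=\pi(\zeta)(I-\zeta H)^{-1}z$ is a real polynomial, with $z_0=z$ and $z_{t+1}-Hz_t=\pi_{t+1}z$. On the unit circle, each factor of $\pi$ has modulus at most $2$ and differs from $1$ by at most $N^{-1/2}$ in the normalized $L^2$ norm. Telescoping and Parseval's identity give $\sum_{t\ge1}\pi_t^2\le4^r/N$. It remains to take $N$ large.
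\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
1) Let $\theta=(A_c,B_c)\in\M_1\cap\I$. By symmetry, it suffices to show that $\theta\in\M_2$. By pole placement, choose $K$ so that $H:=A_c+B_cK$ is nilpotent on the reachable subspace of $\theta$. Write $\R^n=\mathcal X_1\oplus\mathcal X_2$, where $\mathcal X_1$ and $\mathcal X_2$ are the spectral subspaces of $H$ for $|\lambda|\le1$ and $|\lambda|>1$. Then $\im B_c\subseteq\mathcal X_1$.

If $c^*H=\lambda c^*$ with $|\lambda|>1$, then $c^*B_c=\lambda^{-n}c^*H^nB_c=0$, and hence $c^*[\lambda I-A_c\ \ B_c]=0$. Since $\theta\in\I$, each such eigenvalue of $H$ has geometric multiplicity one. Therefore there is $g\in\mathcal X_2$ such that $g,Hg,\dots,H^{n-1}g$ span $\mathcal X_2$.

Fix a basis of $\mathcal X_1$ and $\varepsilon>0$. We build data $D_\varepsilon$, starting at $x_0=0$, from three kinds of moves.
\begin{itemize}
\item A \emph{jump} goes from $0$ to a prescribed state, with zero input.
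\item A \emph{probe} is a single transition with zero residual for $\theta$.
\item A \emph{return} goes from a state in $\mathcal X_1$ to $0$, with inputs $u_t=Kx_t$ and residual energy at most $\varepsilon$ for $\theta$. It exists by Lemma~\ref{lem:return}.
\end{itemize}
For each basis vector $z$, jump to $z$, probe with input $Kz$, and return. For each $j\le m$, probe from $0$ with input $e_j$, and return. Finally, jump to $g$ and probe $n$ times with $u_t=Kx_t$.

Let $\Phi$ be the matrix whose columns are the vectors $(x_t,u_t)$ at the probes. It does not depend on $\varepsilon$. Its columns include $(z,Kz)$ for a spanning set of vectors $z$ in $\R^n$, and all $(0,e_j)$, so it has rank $n+m$. The jumps contribute the same amount $\kappa$ to $J_{\theta'}$ for every model $\theta'$. Hence
\[
 J_\theta(D_\varepsilon)\le\kappa+(n+m)\varepsilon,\qquad J_{\theta'}(D_\varepsilon)\ge\kappa+\|(\theta'-\theta)\Phi\|_{\mathrm F}^2.
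\]
Since $S_{\M_2}(D_\varepsilon)=S_{\M_1}(D_\varepsilon)\le J_\theta(D_\varepsilon)$, we obtain
\[
 \inf_{\theta'\in\M_2}\|(\theta'-\theta)\Phi\|_{\mathrm F}^2\le(n+m)\varepsilon.
\]
As $\varepsilon$ is arbitrary and $\M_2$ is closed, $\theta\in\M_2$.

2) Let $\theta=(A_c,B_c)\notin\I$. There is $\lambda$ with $|\lambda|>1$ such that
\[
 \mathcal N:=\{c\in\mathbb C^n:c^*A_c=\lambda c^*,\ c^*B_c=0\}
\]
has dimension at least two. Put $\delta:=1-1/|\lambda|$, and define the compact set
\[
 \M_\theta:=\bigl\{\bigl(A_c-\delta\re(\lambda cc^*),\,B_c\bigr):c\in\mathcal N,\ |c|=1\bigr\}.
\]
Suppose that $\re(\lambda cc^*)=0$ for such a $c$. Then $\lambda cc^*=-\bar\lambda\,\bar c\,\bar c^{\,*}$, so $\bar c$ is a multiple of $c$. As $A_c$ is real, this forces $\lambda=\bar\lambda$. Taking the trace of $\re(\lambda cc^*)$ then gives $\lambda=0$, a contradiction. Thus $\theta\notin\M_\theta$.

It remains to show that $S_{\M_\theta}(D)\le J_\theta(D)$ for all $D$. Since $\dim\mathcal N\ge2$, there is a unit vector $c\in\mathcal N$ with $c^*x_T=0$. Let $\theta'$ be the corresponding element of $\M_\theta$. Put $s_t:=c^*x_t$ and $\sigma:=\sum_{t<T}|s_t|^2$, and let $r_t$ be the residual of $\theta$ at time $t$. Then $c^*r_t=s_{t+1}-\lambda s_t$, and the residual of $\theta'$ is $r_t+\delta\re(\lambda s_tc)$. Because $s_T=0$, we have $\sum_{t<T}|s_{t+1}|^2\le\sigma$. The Cauchy--Schwarz inequality gives
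\[
 \sum_{t<T}r_t^\top\re(\lambda s_tc)=\re\sum_{t<T}\lambda s_t\overline{(s_{t+1}-\lambda s_t)}\le(|\lambda|-|\lambda|^2)\sigma.
\]
Therefore
\[
 J_{\theta'}(D)-J_\theta(D)\le\bigl(2\delta(|\lambda|-|\lambda|^2)+\delta^2|\lambda|^2\bigr)\sigma=-(|\lambda|-1)^2\sigma\le0.\qedhere
\]
\end{proof}

\end{document}
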